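# Late Time Asymptotics of Pooled Convolutional Networks: The Edge of Stability in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional networks with global average pooling can develop a sudden instability late in training. Andreassen and Dyer noticed that it arrives slightly later in float-64 than in float-32. We ask when it arrives if there is no rounding at all. On large random images, the answer is far from the usual threshold, sharpness $2/\eta$. For Gaussian-initialized networks of any depth with linear or even monomial activations, and small learning rate $\eta$, training stays quiet until the sharpness reaches $\Lambda_L/\eta$, and then spikes. The constant depends only on the degree of homogeneity $L$. It is $12.595\ldots$ for one linear hidden layer, about $31.5$ for one quadratic hidden layer, and of order $L^2\log^2L$ for large $L$. For any analytic activation, when the sharpness crosses $2/\eta$ transversally, we prove that a moderate number $b$ of bits gives an overshoot proportional to $\sqrt b$, with an explicit coefficient.

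## 1 Introduction

Wide networks are tractable because their neural tangent kernel (NTK) barely moves during training [2]. Andreassen and Dyer [1] quantified this for convolutional networks and recorded one exception, in their Appendix D. With global average pooling (GAP), the kernel of a tanh network evolves smoothly for hundreds of steps. It then jumps and oscillates, while the loss spikes. The event is postponed by more channels, by a smaller learning rate and, a little, by higher numerical precision.

Today one would attribute this to the edge of stability [3]. The top eigenvalue $\lambda$ of the kernel, which we call the sharpness, grows until $\eta\lambda=2$, and gradient descent becomes linearly unstable. That criterion makes no reference to precision. It leaves open whether the spike would occur in exact arithmetic and, if so, at what sharpness.

We answer this in the limit of many pixels $P$. The number of parameters of a GAP network does not depend on $P$, and pooling makes the differences between random images of size $P^{-1/2}$. Training is therefore a slow–fast system in fixed dimension, and the spike is a delayed bifurcation.

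**Primary contributions**

- We determine the threshold in exact arithmetic for deep homogeneous GAP networks, linear and non-linear. For small $\eta$ it is $\Lambda_L/\eta$, where $\Lambda_L$ is the positive zero of
$$J(\Lambda)=\int_0^\Lambda\frac{\log|1-t|}{t^{1+\beta}}\,dt,\qquad \beta=\frac{L-2}{2L-2}.\tag{1}$$
- For general analytic activations, including tanh, we bound the spike time from both sides. At moderate precision the bounds match and give a $\sqrt b$ law.
- For one linear hidden layer with $n\gg1$ channels we also treat a fixed learning rate. At the default rate of [1], the spike comes at sharpness about $14.8/\eta$, after a number of steps of order $\sqrt{nP}$.

## 2 Related work

The edge of stability was documented in [3] and explained through self-stabilization in [4]. Yoo, Song and Yun [5] hypothesized that higher precision postpones the blow-up and so produces abnormally high sharpness. The continuous-time models of [6, 7] include a floor on the oscillation amplitude, which [7] attributes to rounding. Itin [8] compares controlled sweeps through the edge with the entry–exit relation of a linear model. To our knowledge, no earlier work determines the threshold in exact arithmetic for randomly initialized deep or non-linear networks. That GAP worsens the conditioning of the NTK by a factor of the number of pixels appears in [9].

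Bifurcation delay is classical. Neishtadt [10] proved that analyticity produces it in differential equations. For maps and periodic orbits see [11, 12, 13], and for its dependence on noise and precision see [11, 14]. The existence of a delay, the square-root mechanism, and the use of a "relief" function in complex time all come from this literature.

The closest work in method is that of Fruchard and Schäfke [13], who construct analytic solutions of difference equations $y(x+\varepsilon)=f(x,y(x))$. We need a version in which many slow variables receive feedback from the fast one and the multiplier passes through zero, together with a matching upper bound on the delay. We prove both directly. Convergence in direction for homogeneous networks, which we also use, is familiar from [15, 16].

## 3 Theory

We take the architecture and normalization of [1]: $d$ convolutional layers with $n$ channels and a real analytic activation $\sigma$, followed by GAP and a linear readout $V$. Padding is periodic, and the initial weights $\theta_0\in\mathbb R^D$ are standard Gaussian. On a square image with $P$ pixels,
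$$f(x)=\frac1P\sum_r g(\theta;x_{[r]}),$$
where $x_{[r]}$ is the receptive field of pixel $r$. Neither $g$ nor $D$ depends on $P$.

There are $N$ training images $x_a$. Their pixels are i.i.d., have at least two color channels, and have a compactly supported density with non-zero mean. The labels $y_a$ are fixed, sum to zero, and are not all zero. Write
$$f(x_a)=R(\theta)+P^{-1/2}G_{a,P}(\theta),\qquad R=\mathbb E_x\, g .$$
The functions $G_{a,P}$ are holomorphic near $\mathbb R^D$, with locally bounded second moments. By Montel's theorem and the central limit theorem for finite-range dependent sums, they converge in law, locally uniformly, to Gaussian analytic functions $G_a$. We use Skorokhod's representation to make the convergence almost sure, and we condition on the data.

Up to a constant, the loss $\frac1{2N}\sum_a(f(x_a)-y_a)^2$ equals $\frac12R^2-P^{-1/2}H_P$, where
$$H_P=\frac1N\sum_a\Big(y_a-R-\tfrac12P^{-1/2}G_{a,P}\Big)G_{a,P}.$$
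We model gradient descent with $b$ bits of precision by
$$\theta_{k+1}=T(\theta_k)+2^{-b}\xi_k,\qquad T=T_0+\varepsilon\nabla H_P,\qquad T_0(\theta)=\theta-\eta R\nabla R,\qquad \varepsilon=\frac{\eta}{\sqrt P}.$$
The errors $\xi_k$ are independent and uniform on $[-1,1]^D$. Exact arithmetic is the case $b=\infty$. We always assume $b/\log P\to\infty$.

The *sharpness* is $\lambda=\nabla R\cdot\nabla R$. Up to $O(P^{-1/2})$, it is the top eigenvalue of the NTK Gram matrix divided by $N$. Let $M=\{R=0,\ \nabla R\ne0\}$. On $M$, the functions $H_P$ converge to $H=\frac1N\sum_a y_aG_a$. The *slow flow* is
$$\frac{d\vartheta}{ds}=\Pi\nabla H(\vartheta),$$
where $\Pi$ projects onto the tangent space of $M$. Step $k$ corresponds to time $s=k\varepsilon$.

After an initial transient, the mean training residual is $O(P^{-1/2})$. A spike is a departure from this level.

**Definition 1.** Let $k_0=\lceil\log^2P\rceil$. The *spike time* $k_{\rm sp}$ is the first $k\ge k_0$ with $|\frac1N\sum_a f(x_a)|>P^{-3/8}$. We put $\ell_{\rm sp}=\eta\lambda(\theta_{k_{\rm sp}})$, with $\ell_{\rm sp}=\infty$ if there is no spike. The *crossing time* $k_{\rm cr}$ is the first $k\ge k_0$ with $\eta\lambda(\theta_k)\ge2$.

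Call $\theta_0$ *regular* if the gradient descent flow of $R^2/2$ takes it to a point of $M$ from which the slow flow reaches $\{H>0\}$. Our main result is the following.

**Theorem 1.** *Let $\sigma(z)=z^p$, with $p=1$ or $p$ even, so that $f$ is homogeneous in $\theta$ of degree $L=1+p+\dots+p^d$. In exact arithmetic, for every width $n$ and every $\delta>0$,*
$$\lim_{\eta\to0}\ \limsup_{P\to\infty}\ \Pr\big[\theta_0\text{ is regular and }|\ell_{\rm sp}-\Lambda_L|>\delta\big]=0 .$$
*The probability that $\theta_0$ is regular tends to one as $n\to\infty$.*

The constant $\Lambda_L$ is well defined. The function $J$ decreases from $0$ on $(0,2)$ and then increases to $(\pi/\beta)\cot\pi\beta>0$, or to $+\infty$ if $\beta=0$.

### 3.1 General analytic networks

We deduce Theorem 1 from a result for any analytic activation. Skip connections are allowed in this subsection.

**Definition 2.** The point $\theta_0$ is *sharpening* if the following hold.

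1. The orbit $T_0^k\theta_0$ converges to a point $\pi_\eta(\theta_0)\in M$, and $DT_0$ is invertible along the orbit and at its limit.
2. Along the slow flow from that point, $\ell(s)=\eta\lambda(\vartheta(s))$ starts below $2$ and first reaches $2$ at a time $s_c$. Also $\ell'\neq0$ wherever $\ell\in\{1,2\}$ on $[0,s_c]$.

This is an open condition. Define
$$I(s)=\int_{s_c}^s\log|1-\ell(t)|\,dt .$$
Deviations normal to $M$ contract by about $e^{-I(0)/\varepsilon}$ before time $s_c$, and expand by about $e^{I(s)/\varepsilon}$ afterwards. If $M$ were invariant, one would expect the spike when $I(s)=I(0)$.

However, $M$ is not invariant. Each step pushes the orbit off it by order $\varepsilon$, which is exponentially larger than the contracted initial deviation. We must show that these pushes cancel. Whether they do is decided in complex time.

**Definition 3.** A *lens* is a compact convex set $Q\subset\mathbb C$, symmetric about the real axis, with $s_c$ in its interior and $Q\cap\mathbb R\subset(0,\infty)$. We require that $\vartheta$ continue holomorphically to a neighborhood of $Q$, inside the domain of $R$ and the $G_a$ and with $\lambda\ne0$, and that on $Q$:

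(i) $\operatorname{Im}\ell(s)/\operatorname{Im}s>0$, which on the real axis means $\ell'>0$;

(ii) $\operatorname{Re}\dfrac{\ell'}{\ell-1}>0$ wherever $|1-\ell|=1$.

On $Q$ we set $I(s)=\operatorname{Re}\int_{s_c}^s\log(1-\ell)$, using the principal logarithm in each half plane. The *height* of $Q$ is $I_Q=\min_{\partial Q}I$.

By (i), $I$ increases with $|\operatorname{Im}s|$. By (ii), it has at most one turning point on each horizontal line, and that point is a minimum. Both conditions survive small holomorphic perturbations of $\ell$ that are real on the real axis. A small square centered at $s_c$ is always a lens of positive height.

**Theorem 2.** *Let $P\to\infty$ with $\varepsilon b\log2\to\kappa\in[0,\infty]$. On the event that $\theta_0$ is sharpening, each statement below fails with probability tending to zero. Here $s>s_c$ is such that $\ell'>0$ on $[s_c,s]$.*

*(a) If $I(s)<\min(\kappa,I_Q)$ for some lens $Q$, then $\varepsilon k_{\rm sp}>s$.*

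*(b) If $I(s)>\min(\kappa,I(0))$, then $\varepsilon k_{\rm sp}\le s$ and $\ell_{\rm sp}=\ell(\varepsilon k_{\rm sp})+o(1)$.*

*(c) If $\kappa=0$, then*
$$\ell_{\rm sp}-2=(1+o(1))\sqrt{2\ell'(s_c)\,\varepsilon b\log 2},\qquad k_{\rm sp}-k_{\rm cr}=(1+o(1))\sqrt{\frac{2b\log2}{\varepsilon\,\ell'(s_c)}} .$$

The proof rests on three lemmas, established in Appendices A–C. Fix a sharpening $\theta_0$, a lens $Q$, and $s_+>s_c$ with $\ell'>0$ on $[s_c,s_+]$.

**Lemma 1.** *There are holomorphic functions $m=m_P$, real on the real axis and determined by $\theta_0$ and the first $k_0$ errors, which converge uniformly to $1-\ell$ near $[0,s_+]\cup Q$. They satisfy*
$$\eta\lambda(\theta_k)=1-m(k\varepsilon)+O(\varepsilon^{1/2})\qquad\text{for } k_0\le k\le\min(k_{\rm sp},s_+/\varepsilon).$$

Let $s_P\to s_c$ solve $m(s_P)=-1$, and put $I_P(s)=\operatorname{Re}\int_{s_P}^s\log m$. Then $I_P\to I$ uniformly.

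**Lemma 2.** *Fix $\delta>0$, and let $P$ be large. If $s\in[s_P,s_+]$ satisfies $I_P(s)\le I_Q-\delta$ and $2^{-b}e^{I_P(s)/\varepsilon}\le\varepsilon^{160}$, then $\varepsilon k_{\rm sp}>s$. This holds for every sequence of errors in $[-1,1]^D$.*

**Lemma 3.** *(a) For $b<\infty$ and $s\in[s_P,s_+]$, conditionally on $\theta_0$ and the first $k_0$ errors,*
$$\Pr[\varepsilon k_{\rm sp}>s]\le C\,2^b\exp\Big(-\frac{I_P(s)}{\varepsilon}+C\,\frac{s-s_P}{\sqrt\varepsilon}\Big).$$
*(b) Suppose $s\in(s_c,s_+]$ and $I(s)>I(0)$. In a small ball around $\theta_0$, the set of initial values with $\varepsilon k_{\rm sp}>s$ has volume $o(1)$, uniformly over fixed sequences of errors.*

*Proof of Theorem 2.* Part (a) follows from Lemma 2. Part (b) follows from Lemma 1, together with Lemma 3(a) if $I(s)>\kappa$ and Lemma 3(b) if $I(s)>I(0)$.

For (c), put $t_*=\sqrt{2\varepsilon b\log2/\ell'(s_c)}$, so that $\sqrt\varepsilon\ll t_*\ll1$. Taylor expansion gives
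$$I_P\big(s_P+(1\pm\delta)t_*\big)=\big((1\pm\delta)^2+o(1)\big)\,\varepsilon b\log2 .$$
Since $b\gg\log P$ and $t_*/\sqrt\varepsilon=O(\sqrt b)$, Lemmas 2 and 3(a) give $\varepsilon k_{\rm sp}=s_P+(1+o(1))t_*$. Lemma 1 then gives the value of $\ell_{\rm sp}$, and also $\varepsilon k_{\rm cr}=s_P+O(\sqrt\varepsilon)$. ∎

### 3.2 Homogeneous networks

We now show that homogeneous networks have lenses of nearly the full height $I(0)$, so that the two bounds in Theorem 2 meet.

*Proof of Theorem 1.* The last assertion is proved in Appendix D.

**The slow flow approaches a ray.** First, $H\ne0$ implies $\nabla R\neq0$. For even $p$, the derivatives $\partial R/\partial V_i$ are proportional to the means of the non-negative last-layer activations. If they all vanish, then $g=0$ and so $H=0$. For $p=1$, the gradient of $R$ with respect to each first-layer tap is proportional to the outer product of the mean pixel with a vector: the product of the later layers, each summed over its taps. If that vector vanishes, then $f\equiv0$.

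Fix a starting point on $M$ whose slow flow reaches $\{H>0\}$, and write $\omega=\vartheta/|\vartheta|$. Since $M$ is a cone, in the time variable $\int|\vartheta|^{L-2}ds$ the direction $\omega$ follows the gradient ascent flow of $H$ on $M\cap\{|\omega|=1\}$, and $\log|\vartheta|$ grows at rate $LH(\omega)$. Eventually $\omega$ stays in a set $\{R=0,\ H\ge h>0,\ |\omega|=1\}$, which is a compact subset of $M$.

By Łojasiewicz's theorem [17], a precompact trajectory of an analytic gradient flow converges. Hence $\omega\to\omega_*$, where $\Pi\nabla H(\omega_*)=LH(\omega_*)\omega_*$, and $\lambda\to\infty$. The function $\nabla\lambda\cdot\Pi\nabla H$ has degree $3L-4=(1+\beta)(2L-2)$, while $\lambda$ has degree $2L-2$. Therefore
$$\frac{d\lambda}{ds}=(K+o(1))\,\lambda^{1+\beta}\qquad\text{for some }K>0.\tag{2}$$
In particular, the second condition of Definition 2 holds for small $\eta$.

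Put $\tau=K\eta^{-\beta}(s-s_c)$. As a function of $\tau$, the curve $\eta^{1/(2L-2)}\vartheta$ solves a holomorphic differential equation that does not involve $\eta$. As $\eta\to0$, its value at $\tau=0$ converges to a point on the ray through $\omega_*$. Along that ray the sharpness is
$$\ell_*(\tau)=(2^{-\beta}-\beta\tau)^{-1/\beta}\quad(\text{or }2e^\tau\text{ if }\beta=0),\qquad \ell_*'=\ell_*^{1+\beta}.$$
The ray solution continues, with non-zero sharpness, to $S=\{|\arg\ell_*|<\pi\}$. This set is a strip or a convex sector. By continuous dependence on initial conditions, the rescaled slow flow continues to any compact convex subset of $S$ once $\eta$ is small, and $\ell\to\ell_*$ there.

**The ray has lenses of nearly full height.** Condition (i) holds on $S$. If $|1-\ell_*|=1$, then $\ell_*=2e^{i\psi}\cos\psi$ with $|\psi|<\pi/2$, and $\ell_*-1=e^{2i\psi}$. So $\ell_*'/(\ell_*-1)$ has argument $(\beta-1)\psi$, which gives (ii).

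For the ray, $I=J(\ell_*)-J(2)$, where we extend (1) by $J(\ell)=\operatorname{Re}\int_0^\ell\log(1-t)\,t^{-1-\beta}dt$. On the edges of $S$ we have $\ell_*=\rho e^{\pm i\pi}$, and
$$J(\ell_*)=\cos(\pi\beta)\int_0^\rho\frac{\log(1+t)}{t^{1+\beta}}\,dt\ \ge\ 0,$$
because $\beta<1/2$. On the vertical segment through the real point where $\ell_*=\Lambda_L$, we have $J\ge0$ by (i). On vertical segments far to the left, $J\to0$ uniformly. Cutting $S$ along two such segments and shrinking slightly gives lenses of height arbitrarily close to $-J(2)$.

On the real axis, (2) and dominated convergence give $K\eta^{-\beta}I(0)\to-J(2)$. Here any fixed initial part of the flow contributes only $O(\eta^{1-\beta})$. Consequently, as $\eta\to0$,
$$\frac{\sup_Q I_Q}{I(0)}\ge 1-o(1),\qquad \frac{I(s)}{I(0)}=1-\frac{J(\ell(s))}{J(2)}+o(1),\tag{3}$$
the latter uniformly for $2\le\ell(s)\le\Lambda_L+1$.

**Dependence of the starting point on $\eta$.** We proved (3) for a fixed starting point, whereas the true one is $\pi_\eta(\theta_0)$. Let $\theta_0$ be regular, and let $\pi_0$ be the limit map of the gradient descent flow of $R^2/2$.

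In a small complex ball around $\pi_0(\theta_0)$, a step of $T_0$ multiplies $|R|$ by at most $1-c\eta$ and has length $O(\eta|R|)$. The remaining path therefore has length $O(|R|)$, uniformly in $\eta$. Together with the convergence of Euler's method on bounded time intervals, this gives $\pi_\eta\to\pi_0$ on a complex neighborhood of $\theta_0$, and hence in $C^1$. Also $DT_0=\mathrm{Id}+O(\eta)$ along the orbit.

The map $\pi_0$ is a submersion onto $M$, since it is invariant under the flow and is the identity on $M$. So, for $\theta_0$ restricted to a small ball, the laws of $\pi_\eta(\theta_0)$ have uniformly bounded densities on $M$. By dominated convergence, the nearby starting points at which the preceding conclusions fail, to a given tolerance, have volume $o(1)$ as $\eta\to0$. They are therefore hit with probability $o(1)$.

Theorem 2(a, b) with $\kappa=\infty$, combined with (3), now puts the spike at $J(\ell)=0$. ∎

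The same argument covers every precision. In the limit of Theorem 1, $\ell_{\rm sp}$ is within $o(1)$ of the solution $\ell\ge2$ of
$$J(\ell)=J(2)\,\max\Big(0,\ 1-\frac{b}{b_*}\Big),\qquad b_*=\frac{I(0)}{\varepsilon\log2}.\tag{4}$$
The threshold rises from $2$ to $\Lambda_L$ as $b$ rises to $b_*\propto\sqrt P$, and further bits have no effect.

### 3.3 Wide networks at a fixed learning rate

**Theorem 3.** *Let $p=d=1$, and suppose $\ell_0=\eta\lambda_\infty\in(0,1)$, where $\lambda_\infty$ is the infinite width sharpness. Define $\tau_*>0$ by*
$$\int_0^{\tau_*}\log|1-\ell_0\cosh^2\tau|\,d\tau=0 .$$
*In exact arithmetic, as $P\to\infty$ and then $n\to\infty$, we have in probability*
$$\ell_{\rm sp}\to\ell_0\cosh^2\tau_*,\qquad \frac{\eta\gamma\, k_{\rm sp}}{\sqrt{nP}}\to\tau_*,$$
*where $\gamma>0$ depends only on the data.*

*Proof.* The network sees only the mean color of an image. Thus $R=\gamma_0n^{-1/2}\,V\cdot u$ and $H|_M=\gamma n^{-1/2}\,V\cdot w$. Here $u$ and $w$ are the normalized, tap-summed first layer applied to two orthogonal unit colors. The vectors $V,u,w$ are independent standard Gaussians. Almost surely $\gamma>0$, since there are at least two channels.

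Divide the three vectors by $\sqrt n$ and set $\tau=\gamma s/\sqrt n$. Then $T_0$ and the slow flow preserve their span and no longer involve $n$. Up to a rotation, the initial vectors converge to an orthonormal frame. Such a frame is fixed by $T_0$. Its slow flow keeps $u$ constant and has $V(\tau)=V(0)\cosh\tau+w(0)\sinh\tau$. Since $\lambda=\gamma_0^2(|u|^2+|V|^2)$, we get $\ell=\ell_0\cosh^2\tau$.

Condition (i) holds on the half strip $\operatorname{Re}\tau>0$, $|\operatorname{Im}\tau|<\pi/2$. In its upper half, with $\psi$ as above, $\ell'/(\ell-1)$ has argument $\arg\tanh\tau-\psi$. Both terms lie in $[0,\pi/2)$, so (ii) holds.

On the left edge $1-\ell>0$, so $I=I(0)$. On the horizontal edges $1-\ell\ge1$, so $I\ge I(0)$. By (i), the same inequality holds on $\operatorname{Re}\tau=\tau_*$. Slightly smaller rectangles are therefore lenses of height arbitrarily close to $I(0)$. They persist for nearby frames, and Theorem 2 applies. ∎

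## 4 Numerical values

For $L=2$, the equation $J(\Lambda)=0$ reads $\operatorname{Re}\mathrm{Li}_2(\Lambda)=0$. For $L>2$, expanding the tail of the integral gives
$$\pi\beta\cot\pi\beta=\Lambda^{-\beta}\Big(1+\beta\log\Lambda-\beta^2\sum_{j\ge1}\frac{\Lambda^{-j}}{j(j+\beta)}\Big).$$

| $L$ | Hidden layers | $\Lambda_L$ |
|---|---|---|
| 2 | one linear | 12.6 |
| 3 | two linear, or one quadratic | 31.5 |
| 4 | three linear | 59.5 |
| $\to\infty$ | | $\sim(4L\log L/\pi^2)^2$ |

The default learning rate of [1] corresponds to $\ell_0=1/4$. For it, Theorem 3 gives $\tau_*\approx2.73$ and $\ell_{\rm sp}\approx14.8$, while the sharpness crosses $2/\eta$ at $\tau\approx1.70$. All these numbers are evaluations of formulas. We ran no training experiments.

## 5 Discussion

In the regime studied here, the late time spike survives in exact arithmetic, but its location near sharpness $2/\eta$ is due to rounding. The effect of precision looks slight because the crossing takes of order $P^{1/2}$ steps, while the additional wait is of order $P^{1/4}\sqrt b$. Extrapolating Theorem 2(c), a change from 24 to 53 bits lengthens only that wait, by a factor of about $1.5$. This, and the $\sqrt n$ growth in Theorem 3, agree qualitatively with [1].

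Our limit takes the image size to infinity first, so the spike occurs while the loss is still on its initial plateau. We prove nothing about the particular MNIST run of [1]. Lemma 3(a) treats rounding errors as random, although Lemma 2 does not. For tanh networks, Theorem 2 gives the $\sqrt b$ law and a non-vanishing overshoot in exact arithmetic, but not the exact threshold, since complex singularities may limit the height of a lens. ReLU and max pooling are not analytic and are not covered.

## A Coordinates along the slow flow

We prove Lemma 1. In Appendices A–C, put $q=\varepsilon^{20}$, so that $2^{-b}\le q^8$ for large $P$. Constants do not depend on $P$, on $b$, or on the errors.

**Approximate orbits.** Let $c\in\mathbb C^{D-1}$ be a local coordinate on the complexification of $M$, centered at $\vartheta(0)$. The equation $\theta(s+\varepsilon)=T(\theta(s))$ is equivalent to
$$\frac{\theta(s+\varepsilon)-\theta(s)}{\varepsilon}=\nabla H_P-\rho\nabla R,\qquad \eta R=\varepsilon\rho .$$
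Substitute $\theta=\sum_j\varepsilon^j\vartheta_j$ and $\rho=\sum_j\varepsilon^j\rho_j$, treating $H_P$ as a fixed function. At order zero, $\vartheta_0(s,c)$ is the slow flow of $H_P$ started at $c$. With $\nu=\nabla R(\vartheta_0)$, order $j$ reads
$$\dot\vartheta_j=(\nabla^2H_P-\rho_0\nabla^2R)\vartheta_j-\rho_j\nu+A_j,\qquad \nu\cdot\vartheta_j=B_j,$$
where $A_j$ and $B_j$ are known from lower orders.

Since $\nu\cdot\nu=\lambda\ne0$, differentiating the constraint determines $\rho_j$. What remains is a linear differential equation, which we solve with $\vartheta_j(0)=B_j\nu/\lambda$. The solutions are holomorphic and uniformly bounded for small $c$ and for $s$ in a fixed simply connected neighborhood of $[0,s_+]\cup Q$. Truncating at $j=160$ gives a family with
$$T(\Theta(s,c))=\Theta(s+\varepsilon,c)+O(q^8).$$

At time $s$, use the coordinates $\theta=\Theta(s,c)+z\,\nu(s,c)$. On $M$ we have $DT_0\,\nu=(1-\eta\lambda)\nu$. Hence $T$, read from time $s$ to time $s+\varepsilon$, is
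$$z'=m(s,c)z+O(|z|^2+q^8),\qquad c'=c+O(\varepsilon|z|+|z|^2+q^8).\tag{5}$$
Moreover,
$$m=1-\eta\lambda(\theta)+O(|z|+\varepsilon),\qquad R=\lambda z+O(|z|^2+\varepsilon).$$
All these maps are holomorphic on a fixed polydisc, so Cauchy's estimates control their derivatives. Adding the rounding error does not change the form of (5).

**The stable phase.** Fix $s_1<s_c$. For $s\in[0,s_1]$ and small $c$, the modulus $|m|$ is bounded by a constant less than one. After a large fixed number of steps, $(z,c)$ is as small as we wish. By (5), $z$ then decays geometrically to $O(q^8)$, while $c$ moves arbitrarily little. Thus $c_{k_0}=o(1)$.

Translate $c$ so that $c_{k_0}=0$, and put $m(s)=m(s,0)$. Then $m\to1-\ell$, and
$$z_k=O(q^8),\qquad c_k=O(q^8/\varepsilon)\qquad\text{for }k_0\le k\le s_1/\varepsilon.\tag{6}$$
In particular, there is no spike in this phase.

The same contraction applies to complex initial values. On a fixed complex neighborhood of $\theta_0$, the maps $\theta_0\mapsto\theta_k$ with $k\le s_1/\varepsilon$ are therefore uniformly bounded, and
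$$\theta_k-\vartheta(k\varepsilon)\to0\quad\text{uniformly as }k,P\to\infty,\tag{7}$$
where $\vartheta$ is the slow flow belonging to that initial value. Taking $\varepsilon=0$ shows that $\pi_\eta$ is holomorphic. It is a submersion at $\theta_0$, because it is the identity on $M$ and $\pi_\eta=\pi_\eta\circ T_0^k$.

**Up to the spike.** The mean output is $R+O(\varepsilon)$. By induction, $z_k=O(\varepsilon^{3/4})$ for $k_0\le k\le\min(k_{\rm sp},s_+/\varepsilon)$. Summing (5) gives $c_k=O(\varepsilon^{1/2})$ in the same range. Lemma 1 follows. ∎

## B An exactly invariant family

To prove Lemma 2 we correct the approximate orbits to exact ones. This requires solving the linearized equation with only a polynomial loss, although forward iteration loses an exponential factor.

**Lemma 4.** *Fix $0<h_0<I_Q$. For large $P$ there are a domain $\Omega\subset Q$ containing $\{s\in Q\cap\mathbb R:I(s)\le h_0\}$, a function $\tilde m=m+O(q^8)$, and linear operators $K_0,K_1$ on the bounded holomorphic functions on $\Omega$, such that*
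$$K_1F(s+\varepsilon)=\tilde m(s)\,K_1F(s)+F(s),\qquad K_0F(s+\varepsilon)=K_0F(s)+F(s)$$
*whenever $s,s+\varepsilon\in\Omega$. Both operators have norm at most $1/q$ and preserve reality on the real axis.*

*Proof.* **A homogeneous solution.** Suppose first that $1-\ell$ vanishes in $Q$. By (i), $m=(s_0-s)m_1$, where $s_0$ is real, and $m_1$ is zero-free and positive on the real axis. Otherwise put $m_1=-m$ and $s_0=0$.

The Euler–Maclaurin formula gives a holomorphic $\Phi=\int\log m_1+O(\varepsilon)$ with $\Phi(s+\varepsilon)-\Phi(s)=\varepsilon\log m_1(s)+O(\varepsilon q^8)$. In the two cases respectively, put
$$E(s)=\frac{\varepsilon^{(s-s_0)/\varepsilon}}{\Gamma\big(1+(s_0-s)/\varepsilon\big)}\,e^{\Phi(s)/\varepsilon},\qquad E(s)=\sin(\pi s/\varepsilon)\,e^{\Phi(s)/\varepsilon}.$$
Then $E(s+\varepsilon)=\tilde m(s)E(s)$ with $\tilde m=m\,(1+O(q^8))$. The zeros of $E$ are simple and lie on the lattice $Z=s_0+\varepsilon\mathbb Z$.

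There are $O(1/\varepsilon)$ lattice points in $Q$. So we can choose a level $h$, in a fixed compact subinterval of $(h_0,I_Q)$, such that $|I_P-h|>\varepsilon^2$ at all of them. By Stirling's formula and the reflection formula, we can multiply $E$ by a positive constant so that
$$\varepsilon^3\le|E|\,e^{(h-I_P)/\varepsilon}\le\varepsilon^{-3}\qquad\text{wherever }\operatorname{dist}(s,Z)\ge\varepsilon^3.\tag{8}$$

**The domain.** Choose $t_0>0$ with $\min_{\operatorname{Im}s=t_0}I_P=h-\varepsilon$, and let
$$\Omega=\{s\in Q:\ I_P(s)<h,\ |\operatorname{Im}s|<t_0\}.$$
The vertical derivative of $I_P$ is at most $\pi$ in modulus, so $t_0$ is bounded below. By (i) and (ii), each horizontal section of $\Omega$ is an interval on which $I_P$ first decreases and then increases. Its minimum is at most $h-\varepsilon$, and its second derivative near the minimum is bounded. The section therefore has length at least of order $\sqrt\varepsilon$, which exceeds $\varepsilon$.

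The set $\{I_P>h-\varepsilon^3\}\cap\Omega$ consists of a *left collar* and a *right collar*. Both are at distance at least $\varepsilon^3$ from $Z$, because $I_P$ has modulus of continuity $O(t\log(1/t))$.

Let $\|F\|_\infty\le1$, and put $\phi(s)=F(s)/E(s+\varepsilon)$. By (8), $\phi=O(\varepsilon^{-6})$ on both collars and near the top and bottom edges of $\Omega$. We seek $K_1F$ in the form $Eu$, where
$$u(s+\varepsilon)-u(s)=\phi(s).\tag{9}$$

**Two solutions of (9).** Let $\chi_-$ and $\chi_+$ be Lipschitz cutoffs, equal to $0$ near the left end and to $1$ near the right end of every section. We let $\chi_-$ vary only in the left collar and $\chi_+$ only in the right collar. Taking them to be functions of $I_P$ there gives $\bar\partial\chi_\pm=O(\varepsilon^{-4})$. Define
$$u_\pm(s)=\sum_{j\ge1}(\chi_\pm\phi)(s-j\varepsilon)-\sum_{j\ge0}\big((1-\chi_\pm)\phi\big)(s+j\varepsilon)-\frac1\varepsilon\iint_\Omega(\phi\,\bar\partial\chi_\pm)(\zeta)\cot\frac{\pi(s-\zeta)}{\varepsilon}\,dA(\zeta),$$
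where the sums run over points of $\Omega$.

The integral is $\varepsilon$-periodic and the sums telescope, so (9) holds. Off $Z$, the weak $\bar\partial$-derivative of the two sums together is $\sum_{j\in\mathbb Z}(\phi\,\bar\partial\chi_\pm)(s+j\varepsilon)$. The integral cancels this, since $\varepsilon^{-1}\cot(\pi s/\varepsilon)$ is the periodic fundamental solution of $\bar\partial$. So $u_\pm$ are meromorphic, with at most simple poles, all on $Z$.

A pole of $u_-$ at $s$ requires $E(s-j\varepsilon)=0$ for some $j\ge0$, and this forces $E(s)=0$. Hence $K_1F:=Eu_-$ is holomorphic and solves the required equation.

**The bound.** The integral term is $O(\varepsilon^{-11})$ everywhere. For $s$ in the left collar, the sums defining $u_-$ involve only points of that collar. The same holds for $u_+$ on the right collar. Thus $u_-=O(\varepsilon^{-11})$ on the left collar, $u_+=O(\varepsilon^{-11})$ on the right collar, and both bounds hold near the top and bottom edges.

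The difference $u_--u_+$ is periodic. It therefore defines a meromorphic function on the cylinder $\{|\operatorname{Im}s|<t_0\}/\varepsilon\mathbb Z$, with at most one simple pole. Integrating around the two ends of the cylinder shows that the pole is removed by subtracting $B\cot(\pi(s-s_0)/\varepsilon)$, with $B=O(\varepsilon^{-11})$. By the maximum principle, the remainder is $O(\varepsilon^{-11})$.

It follows that $u_-=O(\varepsilon^{-13})$ on the right collar. By (8), $Eu_-=O(\varepsilon^{-16})$ near all of $\partial\Omega$. A second use of the maximum principle gives this bound throughout $\Omega$.

For $K_0$, use the formula for $u_-$ with $\phi=F$, which is directly $O(\varepsilon^{-5})$. Finally, average each operator with its reflection in the real axis. ∎

*Proof of Lemma 2.* Write the map (5), without rounding, as $z'=\tilde mz+F(s,z,c)$ and $c'=c+G(s,z,c)$. For $\zeta\in\mathbb C^{D-1}$ with $|\zeta|\le q^2$, consider the system
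$$z=K_1F(\cdot,z,c),\qquad c=\zeta+K_0G(\cdot,z,c),$$
for holomorphic functions on $\Omega$ with $\|z\|\le q^6$ and $\|c-\zeta\|\le q^4$. On this set,
$$F=O(q^8),\qquad \partial_zF=O(q^2),\qquad \partial_zG=O(1),\qquad G,\ \partial_cF,\ \partial_cG=O(q^6).$$
The right side of the system therefore maps the set into itself. It contracts by a factor $O(q)$ in the norm $\max(\|z\|/q^6,\|c\|/q^4)$.

The fixed point is holomorphic in $\zeta$ and gives exact orbits of $T$. For $|\zeta|\le q^2/2$, Cauchy's estimate gives $\partial_\zeta z=O(q^4)$ and $\partial_\zeta c=\mathrm{Id}+O(q^2)$. At each real time $t\in\Omega$, these orbits thus fill a graph $z=X_t(c)$ over $|c|\le q^2/4$. It satisfies $|X_t|\le q^6$ and has Lipschitz constant $O(q^4)$. The map $T$ sends the part of the graph over $|c|\le q^2/8$ into the graph at time $t+\varepsilon$, provided $t+\varepsilon\in\Omega$.

Take $h_0=I_Q-\delta/2$, and choose $s_1<s_c$ in $Q$ with $I(s_1)=h_0$. Then $[s_1,s]\subset\Omega$. For the true orbit, let $\Delta_k=z_k-X_{k\varepsilon}(c_k)$. By (6), $\Delta_k=O(q^6)$ at the first step after time $s_1$. As long as $|c_k|\le q^2/8$ and $|\Delta_k|\le q^5$, comparing the images of $(z_k,c_k)$ and $(X_{k\varepsilon}(c_k),c_k)$ gives
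$$|\Delta_{k+1}|\le\big(|m(k\varepsilon)|+\varepsilon\big)|\Delta_k|+C2^{-b}.$$

Before time $s_P$ each factor is at most $1+\varepsilon$, and the product of all factors from $s_1$ to $s_P$ is at most $e^{-(h_0-o(1))/\varepsilon}$. The product from $s_P$ to $s$ is $O(e^{I_P(s)/\varepsilon})$. Since $I_P(s)\le h_0-\delta/2$, we obtain
$$|\Delta_k|\le Cq^6+C\varepsilon^{-1}2^{-b}e^{I_P(s)/\varepsilon}=O(q^6)\qquad\text{for }k\varepsilon\le s.$$
By (5), also $c_k=O(q^6)$. The two provisional bounds therefore persist up to time $s$. The mean output stays $O(\varepsilon)$, so there is no spike. ∎

## C Upper bounds on the delay

*Proof of Lemma 3(a).* An orbit that has not spiked lies in the convex region $|z|\le C\varepsilon^{3/4}$, $|c|\le C\varepsilon^{1/2}$. In this region the Jacobian of a step is $\operatorname{diag}(m(k\varepsilon),\mathrm{Id})+O(\sqrt\varepsilon)$.

Let $k_1$ be the first step after time $s_P$ with $|m|\ge1+C_1\sqrt\varepsilon$, where $C_1$ is large. Then $k_1\varepsilon=s_P+O(\sqrt\varepsilon)$, and the claim is trivial unless $s$ is later than this. From step $k_1$ on, the difference of two unspiked orbits with the same errors stays in the cone $|\delta c|\le|\delta z|$ once it is there. At each step, $|\delta z|$ grows by a factor of at least $|m|-C\sqrt\varepsilon$.

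Condition on all errors except $\xi_{k_1}$. Suppose that two values of $\xi_{k_1}$ differ by a distance $t$ in the direction $\nu(k_1\varepsilon,0)$, and that neither leads to a spike by time $s$. The resulting difference starts in the cone, so
$$t\,2^{-b}\exp\Big(\frac{I_P(s)}\varepsilon-C\,\frac{s-s_P}{\sqrt\varepsilon}\Big)\le C .$$
This bounds the diameter of every section of the no-spike set in that direction. Fubini's theorem gives the claim. ∎

*Proof of Lemma 3(b).* Fix the errors, and choose $s_1<s_c$ with $\ell>1$ on $[s_1,s]$. Regard $D_k=\det DT(\theta_k)$ as a function of the initial value, on a small ball $\mathcal B$.

For large $k\le s_1/\varepsilon$, (7) and Cauchy's estimate show that $D_k$ is $C^1$-close to $1-\ell(k\varepsilon)$. Where the latter vanishes, its gradient does not. Indeed, $\pi_\eta$ is a submersion, and moving the starting point along the slow flow changes $\ell$ at the rate $\ell'\ne0$. For bounded $k$, Definition 2 keeps $D_k$ away from zero. So, after shrinking $\mathcal B$,
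$$\operatorname{vol}\{|D_k|<t\}\le Ct\qquad\text{for all }t>0\text{ and }k\le s_1/\varepsilon .$$

This has two consequences. First, outside a set of volume $O(\varepsilon)$, all these determinants have modulus at least $\varepsilon^2$. Second, the functions $\log|D_k|$ are uniformly integrable, so
$$\varepsilon\sum_{k\le s_1/\varepsilon}\log|D_k|\to\int_0^{s_1}\log|1-\ell|\qquad\text{in }L^1(\mathcal B).$$
Between $s_1$ and $s$, an unspiked orbit has $D_k=1-\ell(k\varepsilon)+o(1)$, which is bounded away from zero.

Now $\int_0^s\log|1-\ell|=I(s)-I(0)$ is at least some $2\gamma_1>0$ on $\mathcal B$. After discarding a set of volume $o(1)$, the map $\theta_0\mapsto\theta_{\lfloor s/\varepsilon\rfloor}$ therefore has Jacobian of modulus at least $e^{\gamma_1/\varepsilon}$ on the remaining unspiked set $\mathcal G$.

This map is injective on the intersection of $\mathcal G$ with any cube of side $\varepsilon^3$. Up to time $s_1$, two orbits from such a cube stay within $O(\varepsilon^3)$ of each other, by Cauchy's estimate. Along them $\|DT^{-1}\|=O(\varepsilon^{-2})$, so they cannot merge. After time $s_1$, they stay in small balls around the slow flow, on which $T$ is injective.

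The images are bounded, and there are $O(\varepsilon^{-3D})$ cubes. Hence $\operatorname{vol}\mathcal G\le C\varepsilon^{-3D}e^{-\gamma_1/\varepsilon}\to0$. ∎

## D Wide networks are regular

We prove the last assertion of Theorem 1. The function $g$ is a polynomial of degree $p^d$ in the receptive field. We have $R=\mathsf E[g]$ and $H=\mathsf G[g]$ for two linear functionals on this finite-dimensional space, neither of which depends on $n$. Each is a linear combination of evaluations at finitely many inputs.

Fix a pixel $r$ of the receptive field, and order the channels so that the first has non-zero mean. On the span of $x_{r,1}^{p^d}$ and $x_{r,2}^{p^d}$, the functional $\mathsf E$ is non-zero and $\mathsf G$ is a non-degenerate Gaussian. So they are almost surely linearly independent there.

Let $\alpha(x)\in\mathbb R^n$ be the last-layer activations. By the law of large numbers, applied layer by layer, $n^{-1}\alpha(x)\cdot\alpha(x')$ converges in probability to a kernel $\mathcal K$. If a layer has pre-activation covariance $\Sigma$, Wick's theorem writes its output kernel as $p!\,\Sigma(x,x')^p$ plus positive semi-definite terms. By the Schur product theorem, $\mathcal K$ therefore dominates a positive multiple of $(x_r\cdot x'_r)^{p^d}$. Hence the Gram matrix of
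$$\nabla_VR=n^{-1/2}\,\mathsf E[\alpha],\qquad \nabla_VH=n^{-1/2}\,\mathsf G[\alpha]$$
converges to a positive definite matrix.

With probability tending to one, all weight matrices have operator norm $O(\sqrt n)$, and $R$, $H$ and all pre-activations at the finitely many inputs are $O(\log n)$. By induction over layers, moving $\theta$ by a distance polylogarithmic in $n$ changes $\alpha$ in Euclidean norm, and also $H$, by polylogarithmic amounts. The Gram matrix then changes by $o(1)$. So on any ball of polylogarithmic radius,
$$|\nabla R|\ge c,\qquad|\Pi\nabla H|\ge c,$$
where $c>0$ does not depend on $n$ or on the radius.

The gradient descent flow of $R^2/2$ therefore converges to $M$ along a path of length at most $|R(\theta_0)|/c$. At its endpoint, $|H|$ is polylogarithmic. The slow flow moves with speed at least $c$ and increases $H$ by at least $c$ per unit length. It thus reaches $\{H>0\}$ within a polylogarithmic distance, and $\theta_0$ is regular. ∎
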